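# A Staircase Law for the Gentle Quantum Leakage of Ciphers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the gentle quantum leakage of Farokhi and Kim can be when a receiver with a $k$-bit key must recover an $n$-bit message. The eavesdropper applies one Kraus operator per outcome, and every outcome must leave every codeword within trace distance $\alpha\in(0,1)$ of itself. If $k/n\to R\in(0,1)$ and $1/R$ is not an integer, the least leakage about the message and the key converges to $2\lceil 1/R\rceil\log_2\frac{1+\alpha}{1-\alpha}$ bits. For the message alone, the ceiling becomes a floor, and pure states on $n$ qubits attain the limit. The lower bound is an explicit attack on all ciphers, with mixed codewords and any finite dimension allowed. We also find the asymptotic optimum when gentleness may fail with probability $\delta$. It stays bounded only if $\delta$ is exponentially small. For small $\alpha$, $\delta=0$ and any fixed $k\ge1$, the least leakage grows as $\Theta(\alpha n/k)$.

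## I. Introduction

In the BB84 encoding [1], a receiver who knows the basis can read the transmitted bit, while an eavesdropper who does not know it risks disturbing the signal. Farokhi and Kim [2] introduced *gentle quantum leakage* to quantify what such an eavesdropper can learn. It is the largest maximal leakage [3], [4] of a measurement that, conditioned on its outcome, changes each encoded state only slightly. They study this quantity for a given encoding. We consider the corresponding design problem: *if the receiver must recover $n$ bits with the help of $k$ key bits, how small can the sender make the gentle leakage?*

Without gentleness, the answer is known. Perfect secrecy needs $k\ge n$ [5], and for shorter keys the least maximal leakage about the message is $n-k$ bits (see [3] for general classical sources). Quantum data locking [6], [7] does not help under this measure, because the eavesdropper can guess the key. Uncloneable encryption [8] does exploit disturbance, but its unconditionally secure schemes use keys at least as long as the message. Aaronson and Rothblum [9] and Butucea, Johannes, and Stein [10] bound the likelihood ratios of measurements that are gentle on all states or on all product states. A cipher protects only $2^{n+k}$ states, and the problem is to choose them. We know of no earlier treatment of this problem.

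We show that the optimum is quantized. Let $\alpha\in(0,1)$ be the permitted disturbance and put
$$\Gamma:=\frac{1+\alpha}{1-\alpha},\qquad \gamma:=2\log_2\Gamma .$$
Suppose that every outcome has one Kraus operator and must be gentle on every codeword. If $n$ lies between $(j-1)k$ and $jk$ for a fixed $j$, and its distance from both tends to infinity, then the least leakage about the message and the key tends to $j\gamma$. A positive key rate therefore gives bounded leakage, and further key is asymptotically useless until the rate crosses the next of the values $\dots,\frac14,\frac13,\frac12,1$. If gentleness may fail with probability $\delta$, the optimum is $\log_2(\delta2^n+(1-\delta)\Gamma^{2j})+o(1)$. For small $\alpha$ and $\delta=0$, a single key bit already reduces the leakage from $n$ to $\Theta(\alpha n)$.

Our ciphers force differential privacy along the edges of a graph of small diameter. The passage from gentleness to privacy is due to [9], the ratio $\Gamma^2$ appears for positive operators in [10, Lemma 8], and privacy on a graph was used to bound leakage in [11]. The main step is the converse, since a general cipher comes with no graph. We replace graph distance by the logarithm of an operator obtained by iterating an intercept-and-resend map. This borrows Rubio de Francia's iteration from harmonic analysis [12] and the staircase weights of differential privacy [13].

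Section II gives the definitions. Section III presents the attack, and Section IV the ciphers and the staircase law. Section V treats short keys, Section VI gives a numerical example, and Section VII concludes. Five lemmas are proved in the Appendix.

## II. Preliminaries

Hilbert spaces are finite-dimensional and alphabets are finite. The trace distance is $\|\rho-\sigma\|_{\rm tr}=\frac12\operatorname{tr}|\rho-\sigma|$. An *implementation* of a measurement is a family $\{B_y\}$ with $\sum_yB_y^\dagger B_y=I$. On the state $\rho$, it gives outcome $y$ with probability $\operatorname{tr}(\rho F_y)$, where $F_y=B_y^\dagger B_y$. For $Z$ of full support, the maximal leakage from $Z$ to the outcome $Y$ is [3]
$$I_\infty(Z;Y)=\log_2\sum_y\max_z\mathbb P\{Y=y\mid Z=z\}.$$

**Definition 1 (Gentle Measurements [2], [9]).** An operator $B$ is *$\alpha$-gentle* on $\rho$ if $B\rho B^\dagger=0$ or
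$$\left\|\frac{B\rho B^\dagger}{\operatorname{tr}(B\rho B^\dagger)}-\rho\right\|_{\rm tr}\le\alpha .$$
Let a uniform random variable $X$ be encoded as $\rho^X$. An outcome $y$ is *good* if $B_y$ is $\alpha$-gentle on every $\rho^x$. The implementation is *$(\alpha,\delta)$-gentle* if $Y$ is good with probability at least $1-\delta$.

Our attacks meet this probability requirement conditionally on each $x$. The results are therefore unchanged under that stricter reading.

**Definition 2 (Ciphers).** An *$(n,k)$-cipher* is a family of states $\rho^{m,\kappa}$, called codewords, indexed by $N=2^n$ messages $m$ and $K=2^k$ keys $\kappa$, such that codewords with the same key have orthogonal supports. Equivalently, the receiver Bob has projectors with $\sum_m\Pi_{m,\kappa}=I$ and $\operatorname{tr}(\rho^{m,\kappa}\Pi_{m,\kappa})=1$.

Let $X$ be the pair of message and key, and let $M$ be the message. Define
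$$\mathcal L_{(\alpha,\delta)}:=\sup I_\infty(X;Y),\qquad \mathcal M_{(\alpha,\delta)}:=\sup I_\infty(M;Y),$$
where the eavesdropper Eve may use any implementation that is $(\alpha,\delta)$-gentle on the codewords. The first quantity is the weakly gentle quantum leakage of [2], whose BB84 example is a $(1,1)$-cipher. We write $\mathcal L^*_{(\alpha,\delta)}(n,k)$ and $\mathcal M^*_{(\alpha,\delta)}(n,k)$ for the infima over all $(n,k)$-ciphers in all dimensions. Throughout, $0<\alpha<1$.

## III. A Gentle Attack on Every Cipher

The attack applies to any states $\{\rho^x\}$ for which there are operators $E_x$ with
$$0\le E_x\le I,\qquad \operatorname{tr}(\rho^xE_x)\ge1-\theta,\qquad \sum_xE_x\le KI, \tag{1}$$
where $K\ge1$. A cipher satisfies (1) for every $\theta\ge0$, with $E_x=\Pi_x$.

**Proposition 1 (Attack).** *Let $\lambda\in(1,\Gamma)$ and $\theta>0$ satisfy*
$$\Big(\frac{\lambda-1}{\lambda+1}\Big)^2+(4+\lambda^4)\theta\le\alpha^2. \tag{2}$$
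*Assume (1), let $Z=z(X)$ take $L$ values, and put $j=\lfloor\log_2L/\log_2(2K/\theta^2)\rfloor$. Then some $(\alpha,0)$-gentle implementation satisfies*
$$2^{I_\infty(Z;Y)}\ge\frac{1-4\theta}{1+\lambda^4\theta/(1-\Gamma^{-2})}\,\lambda^{2j}. \tag{3}$$

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. Put $\beta=2K/\theta^2$. Then $\beta^j\le L$, and (2) gives $\lambda^2\le\beta$.

*Step 1: an observable for each guess.* Define
$$\Phi(G)=\frac1{2K}\sum_x\operatorname{tr}(\rho^xG)E_x,\qquad G_z=\sum_{x:\,z(x)=z}E_x,\qquad H_z=\sum_{t\ge0}\Phi^t(G_z).$$
The map $\Phi$ is positive and $\Phi(I)\le I/2$. Hence the series converges, and $H_z=G_z+\Phi(H_z)$. Since $\sum_zG_z\le KI$, we get, for all $x$ and $z$,
$$\sum_zH_z\le2KI,\qquad H_{z(x)}\ge E_x,\qquad H_z\ge\frac{\operatorname{tr}(\rho^xH_z)}{2K}E_x. \tag{4}$$
The last inequality will confine $H_z$, in every state $\rho^x$, mostly to an interval whose endpoints have ratio $\beta$.

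*Step 2: the weights.* Put $u_0=\theta\beta^{1-j}$. Let $\nu(u)$ count those thresholds among $u_0,\beta u_0,\dots,\beta^{j-1}u_0=\theta$ that are at most $u$. Set $f(u)=\lambda^{\nu(u)}$ and $C_z=f(H_z)$. The function $f$ is non-decreasing, and $f(\beta u)\le\lambda f(u)$. Thus, for $u\ge v>0$,
$$f(u)^2\le\lambda^{2+2\log_\beta(u/v)}f(v)^2\le\lambda^2\,\frac uv\,f(v)^2. \tag{5}$$

*Step 3: each $C_z$ is $\alpha$-gentle on each $\rho^x$.* Let $U$ be the result of measuring $H_z$ in the state $\rho^x$, and let $h=\mathbb EU$. By Lemma 1, it suffices to find $s$ with $\mathbb E(sf(U)-1)^2\le\alpha^2$. If $h=0$, then $U=0$ almost surely and $s=1$ works. Otherwise put
$$v=\frac{\theta h}{2K},\qquad s=\frac{2}{(1+\lambda)f(v)},$$
so that $\beta v=h/\theta$. There are three cases.

- If $v\le U\le\beta v$, then $f(v)\le f(U)\le\lambda f(v)$, so $|sf(U)-1|\le(\lambda-1)/(\lambda+1)$.
- If $U<v$, then $|sf(U)-1|\le1$. By (4) and Lemma 2, this event has probability at most $4\theta$.
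- If $U>\beta v$, then (5) and $sf(\beta v)\le\lambda$ give $(sf(U)-1)^2\le\max\{1,s^2f(U)^2\}\le\lambda^4U/(\beta v)$. This case contributes at most $\lambda^4\theta$ to the expectation.

By (2), the three contributions sum to at most $\alpha^2$.

*Step 4: the measurement.* We have $f(u)=1$ for $u<u_0$, and $f(u_0)=\lambda$. So (5) gives $1\le f(u)^2\le1+\lambda^4u/u_0$ for all $u\ge0$. Also $2K/(Lu_0)\le2K/(\beta\theta)=\theta$. By (4),
$$I\le\frac1L\sum_zC_z^2\le(1+\lambda^4\theta)I .$$
Since $H_{z(x)}\ge E_x$, Lemma 2 shows that measuring $H_{z(x)}$ in the state $\rho^x$ gives at least $\theta$ with probability at least $1-4\theta$. Hence $\operatorname{tr}(\rho^xC_{z(x)}^2)\ge(1-4\theta)\lambda^{2j}$. Lemma 3 with $\omega=\lambda^4\theta$ gives (3). ∎

## IV. Optimal Ciphers

The attack gains a factor close to $\Gamma^2$ for every $k+O(1)$ bits of the secret. We now build ciphers that allow no more.

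**Proposition 2 (Ciphers).** *For each $\Lambda>\Gamma^2$ there is an integer $c$ with the following property. Let $n\ge1$, $k>c$ and $D=\lceil n/(k-c)\rceil$.*

*(i) There is an $(n,k)$-cipher whose codewords are commuting normalized projectors of some rank $r$, in dimension $d=rN$, such that every $B$ that is $\alpha$-gentle on all codewords satisfies*
$$\operatorname{tr}(\rho^xB^\dagger B)\le\Lambda^D\operatorname{tr}(B^\dagger B)/d\quad\text{for all }x. \tag{6}$$

*(ii) There is an $(n,k)$-cipher with pure codewords, in dimension $d=N$, such that every such $B$ satisfies (6) for the codewords with key $0$, and satisfies it with $2\Lambda^D$ in place of $\Lambda^D$ for the others.*

*Both statements allow $B$ to map the ciphertext space into a larger space containing it.*

*Proof.* Let $\mathcal P$ be a finite list of rank-$r$ projectors on $\mathbb C^r\oplus\mathbb C^r$. We choose it below, depending only on $\alpha$ and $\Lambda$. Take $c\ge2+\log_2|\mathcal P|$ and put $\ell=k-c$.

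Identify the messages with $0,\dots,N-1$. Form the de Bruijn graph, which joins $a$ to $2^\ell a+s \bmod N$ for $0\le s<2^\ell$, ignoring loops and directions. It has diameter at most $D$ and degree at most $2^{\ell+1}$. Greedy coloring splits its edges into fewer than $2^{\ell+2}$ matchings.

The ciphertext space is an orthogonal sum of $r$-dimensional *cells*, one for each vertex. Assign a distinct nonzero key to each pair consisting of a matching and some $P\in\mathcal P$. There are enough keys because $2^{\ell+2}|\mathcal P|\le K$. Under such a key, matched messages $a<b$ are encoded as $P/r$ and $(I-P)/r$ on the sum of their two cells. An unmatched message is encoded as the maximally mixed state of its cell. All remaining keys, including $0$, use the empty matching. This is a cipher.

(i) Lemma 4 provides a constant $\Lambda_p$ that is continuous in $p$ and equals $\Gamma^2$ at $p=(1-\alpha)/2$. Choose a rational $p=w/r\le1/2$ near this point with $\Lambda_p\le\Lambda$. Let $\mathcal P$ consist of the projectors onto all sets made of $w$ basis vectors of the first cell and $r-w$ of the second. All codewords are then diagonal.

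For a set $W$ of basis vectors, let $\bar F(W)$ be the average of $\|Be\|^2$ over $e\in W$. Let $\bar F(a)$ be the average over cell $a$, and let $g(a)$ be the largest $\bar F(W)$ over $w$-subsets of that cell. Every subset of the cell with at least $w$ elements has average at most $g(a)$. Hence $\operatorname{tr}(\rho^xB^\dagger B)\le\max_ag(a)$.

Let $a$ and $b$ be adjacent. For every $w$-subset $W$ of cell $a$ and every $(r-w)$-subset $V$ of cell $b$, the uniform mixture on $W\cup V$ is a codeword. Lemma 4 gives $\bar F(W)\le\Lambda\bar F(V)$. Maximizing over $W$ and averaging over $V$ yields
$$g(a)\le\Lambda\bar F(b)\le\Lambda g(b).$$
Applying Lemma 4 to cell $a$ itself gives $g(a)\le\Lambda\bar F(a)$, since the complement of a maximizing subset has average at most $\bar F(a)$. Following shortest paths, we obtain $g(a)\le\Lambda^D\bar F(b)$ for all $a,b$. Averaging over $b$ proves (6).

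(ii) Take $r=1$, and let $\mathcal P$ contain one projector from each basis of Lemma 5. Then $\|B|a\rangle\|^2\le\Lambda\|B|b\rangle\|^2$ for adjacent $a,b$. Following paths and averaging gives (6) for the codewords $|a\rangle$. Any other codeword $u$ lies in the span of some $|a\rangle$ and $|b\rangle$, so $\|Bu\|^2\le\|B|a\rangle\|^2+\|B|b\rangle\|^2$. ∎

Combining the two propositions gives the main result.

**Theorem 1 (Key Length versus Leakage).** *For every $\alpha\in(0,1)$ and $\eta\in(0,\gamma)$ there is an integer $c$ such that, for all $n\ge1$, $k>c$ and $\delta\in[0,1]$,*
$$\delta2^n+(1-\delta)2^{(\gamma-\eta)\lfloor\frac{n+k}{k+c}\rfloor}\;\le\;2^{\mathcal L^*_{(\alpha,\delta)}(n,k)}\;\le\;\delta2^n+(1-\delta)2^{(\gamma+\eta)\lceil\frac n{k-c}\rceil}.$$
*If $n>k$, then $2^{\mathcal M^*_{(\alpha,\delta)}(n,k)}$ lies between the same two outer expressions with $n$ replaced by $n-k$.*

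*Proof.* Enlarging $c$ only weakens the bounds, so we may treat them separately.

*Lower bounds.* Choose $\lambda$ with $2\log_2\lambda=\gamma-\eta/2$. Choose $\theta$ so small that (2) holds and the fraction in (3) is at least $2^{-\eta/2}$, and take $c\ge\log_2(2/\theta^2)$. Proposition 1 gives $I_\infty(Z;Y)\ge(\gamma-\eta)j$ for $j\ge1$, and this is trivial for $j=0$. The choices $Z=X$ and $Z=M$ prove both bounds for $\delta=0$.

For general $\delta$, Eve uses this attack with probability $1-\delta$ and records her choice. Otherwise she uses the POVM $\{\Pi_{m,0}\}_m$ when $Z=X$, and $\{K^{-1}\sum_\kappa\Pi_{m,\kappa}\}_m$ when $Z=M$. These give $2^{I_\infty}\ge N$ and $2^{I_\infty}\ge N/K$, respectively. The value of $2^{I_\infty}$ for the combined attack is the weighted sum of its values on the two branches.

*Upper bound for $\mathcal L^*$.* Use Proposition 2(i) with $\Lambda=2^{\gamma+\eta}$. The average codeword is $I/d$, so $q_y:=\mathbb P\{Y=y\}=\operatorname{tr}(F_y)/d$. Since $\rho^x\le I/r$, every outcome satisfies $\max_x\operatorname{tr}(\rho^xF_y)\le Nq_y$. For good outcomes, (6) improves this to $\min\{N,\Lambda^D\}q_y$. The other outcomes have total probability at most $\delta$. Summing over $y$ gives at most $\delta N+(1-\delta)\Lambda^D$.

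*Upper bound for $\mathcal M^*$.* Split the message as $(m_1,m_2)$, where $m_1$ has $k$ bits. Let $\sigma$ be the $(n-k,k)$-cipher of Proposition 2(i), with its parameters $d$ and $D$. Send
$$|m_1\oplus\kappa\rangle\langle m_1\oplus\kappa|\otimes\sigma^{m_2,\kappa}.$$
For every $k$-bit string $h$, all states $|h\rangle\langle h|\otimes\sigma^{m_2,\kappa}$ are codewords. So (6) applies to the restriction of a good $B_y$ to the subspace labelled $h$. Given the message, $h=m_1\oplus\kappa$ is uniform. For good $y$, it follows that
$$\mathbb P\{Y=y\mid M=m\}\le\Lambda^D\,2^{-k}\sum_h\operatorname{tr}\big(F_y(|h\rangle\langle h|\otimes I/d)\big)=\Lambda^Dq_y. \tag{7}$$
For every $y$, the same computation holds with $2^{n-k}$ in place of $\Lambda^D$. Sum over $y$ as before. ∎

**Corollary 1 (Staircase Law).** *Fix $\alpha\in(0,1)$ and an integer $j\ge1$. Suppose that $n-(j-1)k\to\infty$ and $jk-n\to\infty$. Then, uniformly in $\delta\in[0,1]$,*
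$$\mathcal L^*_{(\alpha,\delta)}(n,k)=\log_2\big(\delta2^n+(1-\delta)\Gamma^{2j}\big)+o(1),$$
*and, if $j\ge2$,*
$$\mathcal M^*_{(\alpha,\delta)}(n,k)=\log_2\big(\delta2^{n-k}+(1-\delta)\Gamma^{2(j-1)}\big)+o(1).$$
*If instead $k\to\infty$ and $n/k\to\infty$, then $\mathcal L^*_{(\alpha,0)}$ and $\mathcal M^*_{(\alpha,0)}$ both equal $(\gamma+o(1))\,n/k$.*

*Proof.* Fix $\eta$. Once $n-(j-1)k\ge jc$ and $jk-n\ge jc$, the floor and the ceiling in Theorem 1 both equal $j$ for $\mathcal L^*$, and both equal $j-1$ for $\mathcal M^*$. In the last case, they are asymptotic to $n/k$. Let $\eta\to0$. ∎

**Corollary 2 (Pure Codewords).** *Under the first hypothesis of Corollary 1, there are ciphers with pure codewords on $n$ qubits such that $\mathcal L_{(\alpha,0)}\le j\gamma+1+o(1)$. If $j\ge2$, there are also such ciphers with $\mathcal M_{(\alpha,0)}=(j-1)\gamma+o(1)$.*

*Proof.* For the first claim, sum the bound of Proposition 2(ii) over outcomes and let $\Lambda\downarrow\Gamma^2$.

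For the second, fix an integer $b\ge1$. Split the key as $(\kappa_1,\kappa_2)$ and the message as $(m_1,m_2)$, where $\kappa_1$ and $m_1$ have $k-b$ bits. Let $\sigma$ be the $(n-k+b,k-b)$-cipher of Proposition 2(ii). Send $|m_1\oplus\kappa_1\rangle$ together with $\sigma^{m_2,\kappa_1}$ if $\kappa_2=0$, and together with $\sigma^{m_2,0}$ otherwise.

Proposition 2(ii) again applies to each subspace labelled $h$. Given $m$ and $h$, its factor $2$ is incurred with probability at most $2^{-b}$. Thus (7) holds with $(1+2^{-b})\Lambda^D$ in place of $\Lambda^D$, where $D=\lceil(n-k+b)/(k-b-c)\rceil$ eventually equals $j-1$. Let $b\to\infty$ and $\Lambda\downarrow\Gamma^2$. The matching lower bound is Corollary 1. ∎

**Remark 1 (Decoding Errors).** Proposition 1 tolerates error $\theta$ in (1). Hence the limits for $\delta=0$ are unchanged if Bob is allowed a maximal error probability that tends to zero.

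**Remark 2 (Conditioning and Detection).** For a pure codeword, gentleness means that the projective test onto that codeword fails with probability at most $\alpha^2$, given Eve's outcome. For commuting codewords, it constrains Eve's conditional state even though she could copy the ciphertext unnoticed. Corollary 2 shows that the staircase does not depend on this feature of mixed states.

Conditioning also explains a conflict with Proposition 6 and Corollary 3 of [2]. Their cloning argument controls Bob's state averaged over Eve's outcomes, whereas the definition concerns the state given each outcome. Under the definition, both statements fail for $\delta=0$. Corollary 3 of [2] asserts that gentleness costs nothing for commuting states, but Proposition 2(i) gives commuting states with unrestricted leakage $n$ and bounded gentle leakage. A counterexample to Proposition 6 of [2] is given in Section VI. We use neither statement.

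## V. Short Keys

Theorem 1 needs $k>c$, where $c$ depends on $\alpha$. For small $\alpha$, the order $\alpha n/k$ persists down to one key bit. With no key, Eve reads all $n$ bits without any disturbance.

**Theorem 2 (Short Keys).** *There is an absolute constant $C$ such that, for $0<\alpha\le1/100$, $n\ge4$ and $k\ge1$,*
$$\frac{\alpha n}{3k}-\log_2\frac8\alpha\le\mathcal M^*_{(\alpha,0)}(n,k)\le\mathcal L^*_{(\alpha,0)}(n,k)\le C\alpha\Big\lceil\frac nk\Big\rceil .$$
*The upper bound is achieved with pure codewords on $n$ qubits.*

*Proof.* The middle inequality holds because $M$ is a function of $X$.

*Lower bound.* Take $H_z$ as in Section III, with $Z=M$ and $E_x=\Pi_x$. Put
$$s=\frac{\alpha}{6k},\qquad f(u)=\Big(1+\frac{Nu}{2K}\Big)^s,\qquad C_z=f(H_z).$$
Define $U$ and $h$ as in Step 3. If $h=0$, there is no disturbance. Otherwise Markov's inequality, (4), and Lemma 2 with $\epsilon=0$ give
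$$\mathbb P\{|\ln(U/h)|>t\}\le(2K+1)e^{-t}\le e^{2k-t}.$$
So $|\ln(U/h)|$ is stochastically dominated by $2k+\xi$, where $\xi$ is a standard exponential variable. We have $|f(U)/f(h)-1|\le e^{s|\ln(U/h)|}-1$ and
$$\mathbb E(e^{s\xi}-1)^2=\frac{2s^2}{(1-s)(1-2s)}\le4s^2.$$
Minkowski's inequality now gives
$$\big(\mathbb E(f(U)/f(h)-1)^2\big)^{1/2}\le e^{\alpha/3}-1+2se^{\alpha/3}\le\alpha .$$
By Lemma 1, each $C_z$ is $\alpha$-gentle on each codeword.

Since $2s\le1$, (4) gives $I\le N^{-1}\sum_zC_z^2\le2I$. Lemma 2 with $t=1/2$ gives $\operatorname{tr}(\rho^xC_{z(x)}^2)\ge\frac12(N/(4K))^{2s}$. Apply Lemma 3 with $\omega=1$, for which $1+\zeta\le2/\alpha$. The leakage is at least $2s(n-k-2)-\log_2(4/\alpha)$, and $2s(k+2)\le1$.

*Upper bound.* Let $B$ be $\alpha$-gentle on all codewords of a pure cipher, and put $t=\alpha/\sqrt{1-\alpha^2}\le1/99$. For a codeword $\psi$, write $B\psi=\mu(\psi)\psi+e_\psi$ with $e_\psi\perp\psi$. Gentleness means that $\|e_\psi\|\le t|\mu(\psi)|$.

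Suppose that $\psi=q^{-1/2}\sum_{i=1}^q\pm\phi_i$ for orthonormal codewords $\phi_i$ and $q\le16$. We then call $\psi$ *linked* to each $\phi_i$. With $\Delta_i=\mu(\phi_i)-\mu(\psi)$, linearity gives $\sum_i\pm\Delta_i\phi_i=\sqrt q\,e_\psi-\sum_i\pm e_{\phi_i}$. Hence
$$\|\Delta\|_2\le4t|\mu(\psi)|+t\sum_i|\mu(\phi_i)|\le20t|\mu(\psi)|+4t\|\Delta\|_2 ,$$
so $|\Delta_i|\le21t|\mu(\psi)|$. Thus $|\mu|$ changes by a factor $e^{O(\alpha)}$ along each link, in either direction. If the graph of links has diameter $D\ge1$, then $\|B\psi\|^2\le e^{O(\alpha D)}\|B\psi'\|^2$ for all codewords $\psi,\psi'$. Fixing $\psi'$ and summing over outcomes gives leakage $O(\alpha D)$. It remains to arrange that $D=O(\lceil n/k\rceil)$.

For $k\ge3$, use the construction in Proposition 2 with $\mathcal P=\{|+\rangle\langle+|\}$ and $\ell=k-2$. Then $D\le2\lceil n/(k-2)\rceil+2$.

For $k\le2$, we use a theorem of Marcus, Spielman, and Srivastava [14]: every $4$-regular bipartite Ramanujan graph has a $2$-lift that is again Ramanujan. Starting from the complete bipartite graph on $4+4$ vertices, this gives a simple $4$-regular bipartite graph with $2^n$ edges and second eigenvalue at most $2\sqrt3$. Its diameter is therefore $O(n)$.

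Let the edges index an orthonormal basis. At each vertex, take a real Hadamard basis of the span of its four edges. The left vertices give one orthonormal basis of the whole space, and the right vertices give another. Use each basis for half of the keys. A codeword at a vertex has inner product $\pm1/4$ with each of the $16$ codewords at its neighbors, and is orthogonal to the rest of the other basis. It is therefore linked to all $16$, and $D=O(n)$. ∎

## VI. Numerical Example

Let $\alpha=1/3$, so that $\Gamma=2$ and each step has height $\gamma=2$ bits. In Proposition 2(i), the choice $r=3$, $w=1$ gives $\Lambda_p=4$ exactly and $|\mathcal P|=9$, so $c=6$ suffices. In Proposition 1, $\lambda=1.99$ and $\theta=2^{-14}$ satisfy (2). For $k>6$, we obtain
$$1.985\Big\lfloor\frac{n+k}{k+29}\Big\rfloor-0.003\le\mathcal L^*_{(1/3,0)}(n,k)\le2\Big\lceil\frac n{k-6}\Big\rceil .$$
For $n=1000$, the least unrestricted leakage is $1000$ bits for every $k$. The least gentle leakage is as follows.

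| Key length $k$ | $\mathcal L^*_{(1/3,0)}(1000,k)$ in bits |
|---|---|
| 256 to 294 | between 7.93 and 8 |
| 340 to 456 | between 5.95 and 6 |
| 506 to 942 | between 3.96 and 4 |

Lengthening the key from $456$ to $506$ bits removes almost two bits of leakage. The next $436$ key bits remove less than $0.04$ bits.

For comparison, consider BB84 with $\alpha\le1/\sqrt2$. For a good outcome, each of $u=B|+\rangle$ and $v=B|-\rangle$ is zero or spans a line within angle $\arcsin\alpha$ of the original one. So $|\langle u,v\rangle|\le2\alpha\sqrt{1-\alpha^2}\,\|u\|\|v\|$, and
$$\|B|0\rangle\|^2=\tfrac12\|u+v\|^2\le\big(1+2\alpha\sqrt{1-\alpha^2}\big)\operatorname{tr}(B^\dagger B)/2.$$
The same bound holds for the other three codewords. Hence $\mathcal L_{(0.1,0)}\le0.262$, which is below the cloning lower bound $0.7608$ reported in [2].

## VII. Conclusions and Future Work

When every outcome must be gentle on every codeword, the least gentle leakage of a long cipher is a staircase in the key rate. Its steps have height $2\log_2\frac{1+\alpha}{1-\alpha}$ and occur at the rates $1/j$. Three questions remain open here. The first is the behavior inside the transition windows $n=jk+O(1)$. The second is whether pure codewords can close the one-bit gap for $\mathcal L$ in Corollary 2. The third concerns instruments with several Kraus operators per outcome, to which our attack applies but our upper bounds have not been extended.

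## Appendix: Useful Lemmas

**Lemma 1 (Disturbance).** *If $B\ge0$ and $\operatorname{tr}(\rho(sB-I)^2)\le\alpha^2$ for some real $s$, then $B$ is $\alpha$-gentle on $\rho$. In particular, if $b>0$ and $bI\le B\le\Gamma bI$, then $B$ is $\alpha$-gentle on every state.*

*Proof.* Let $\psi$ purify $\rho$. We may assume that $\phi=(B\otimes I)\psi\ne0$. The trace distance between the pure states $\psi$ and $\phi/\|\phi\|$ equals the distance from $\psi$ to the line $\mathbb C\phi$. This is at most $\|s\phi-\psi\|\le\alpha$, and partial trace does not increase trace distance. For the last claim, take $s=2/((1+\Gamma)b)$. ∎

**Lemma 2 (Lower Tail).** *Let $0\le E\le I$, $\operatorname{tr}(\rho E)\ge1-\epsilon$, and $H\ge bE$ with $b>0$. For $t>0$, measuring $H$ in the state $\rho$ gives a value below $tb$ with probability at most $(\sqrt t+\sqrt\epsilon)^2$.*

*Proof.* Let $Q$ be the spectral projector of $H$ for $[0,tb)$. Then $QE^2Q\le QEQ\le QHQ/b\le tI$, so $\|QE\|\le\sqrt t$. Using the Hilbert–Schmidt norm and $(I-E)^2\le I-E$,
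$$\sqrt{\operatorname{tr}(\rho Q)}=\|Q\sqrt\rho\|_2\le\|QE\|+\|(I-E)\sqrt\rho\|_2\le\sqrt t+\sqrt\epsilon.\qquad∎$$

**Lemma 3 (Completion).** *Let $Z=z(X)$ take $L$ values. Let the operators $C_z\ge0$ be $\alpha$-gentle on all $\rho^x$, and suppose that $S=L^{-1}\sum_zC_z^2$ satisfies $I\le S\le(1+\omega)I$ with $\omega>0$. Put $\zeta=\omega/(1-\Gamma^{-2})$. Then some $(\alpha,0)$-gentle implementation satisfies*
$$2^{I_\infty(Z;Y)}\ge\frac{\min_x\operatorname{tr}(\rho^xC_{z(x)}^2)}{1+\zeta}.$$

*Proof.* Take $B_z=C_z/\sqrt{L(1+\zeta)}$ and $B_\perp=(I-S/(1+\zeta))^{1/2}$. Scaling preserves gentleness. The spectrum of $(1+\zeta)I-S$ lies in $[\zeta-\omega,\zeta]=[\zeta\Gamma^{-2},\zeta]$, so $B_\perp$ is well defined, and it is gentle by Lemma 1. Finally, $2^{I_\infty(Z;Y)}\ge\sum_z\mathbb P\{Y=z\mid Z=z\}$. ∎

**Lemma 4 (Flat States).** *Let $\rho$ be the uniform mixture of $r$ orthonormal vectors, split into sets $W$ and $V$, with $p=|W|/r\in(0,1-\alpha)$. Let $\bar F(\cdot)$ denote the average of $\|Be\|^2$ over a set of these vectors. If $B$ is $\alpha$-gentle on $\rho$, then*
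$$\bar F(W)\le\Lambda_p\bar F(V),\qquad \Lambda_p:=\frac{(p+\alpha)(1-p)}{p(1-p-\alpha)}.$$

*Proof.* If $B\rho B^\dagger=0$, both sides vanish. Otherwise let $\tau$ be the post-measurement state, and let $Q$ project onto the span of $\{Be:e\in W\}$. Its rank is at most $|W|$, so $\operatorname{tr}(Q\rho)\le p$. Therefore
$$\frac{p\bar F(W)}{p\bar F(W)+(1-p)\bar F(V)}\le\operatorname{tr}(Q\tau)\le p+\alpha .$$
Rearranging proves the claim. ∎

The last lemma is a form of the Kantorovich bound on the angle through which an operator turns vectors; see [15] and [10, Lemma 8]. We need it for arbitrary rectangular operators and finitely many test vectors.

**Lemma 5 (Planes).** *For each $\Lambda>\Gamma^2$ there are finitely many orthonormal bases of $\mathbb C^2$ with the following property. If $\mathbb C^2\subseteq\mathcal H$ and $B:\mathbb C^2\to\mathcal H$ is $\alpha$-gentle on all their vectors, then the singular values $s_1\ge s_2$ of $B$ satisfy $s_1^2\le\Lambda s_2^2$.*

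*Proof.* The plane and its image span at most four dimensions, so we may take $\mathcal H=\mathbb C^4$. Gentleness on a unit vector $u$ is the condition
$$|\langle u,Bu\rangle|^2\ge(1-\alpha^2)\|Bu\|^2. \tag{8}$$
Suppose first that $B\ne0$ satisfies (8) for every unit $u\in\mathbb C^2$. We show that $s_1\le\Gamma s_2$.

If $B=|a\rangle\langle b|$ with $\|a\|=1$, then $|\langle u,a\rangle|^2\ge1-\alpha^2$ whenever $\langle b,u\rangle\ne0$, and hence for all unit $u$ by continuity. This fails for $u\perp a$. So $B$ is injective, and by (8) the set $\Omega=\{\langle u,Bu\rangle:\|u\|=1\}$ omits $0$. By the Toeplitz–Hausdorff theorem [15], $\Omega$ is convex.

Let $e_1,e_2$ be right singular vectors, and put
$$p=\frac{s_2}{s_1+s_2},\qquad u_\varphi=\sqrt p\,e_1+e^{i\varphi}\sqrt{1-p}\,e_2 .$$
Then $\|Bu_\varphi\|^2=s_1s_2$. As $\varphi$ varies, $\langle u_\varphi,Bu_\varphi\rangle$ traces a possibly degenerate ellipse. Its center is $z_0=p\langle e_1,Be_1\rangle+(1-p)\langle e_2,Be_2\rangle$, and $|z_0|\le2s_1s_2/(s_1+s_2)$. The convex hull of the ellipse contains $z_0$ and lies in $\Omega$, so it omits $0$. The segment from $z_0$ to $0$ therefore meets the ellipse. At a meeting point, (8) gives
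$$1-\alpha^2\le\frac{4s_1s_2}{(s_1+s_2)^2},$$
which is equivalent to $s_1\le\Gamma s_2$.

Now consider the compact set of all $B$ with $s_1=1$ and $s_2^2\le1/\Lambda$. Each of its members violates (8) for some $u$. For fixed $u$, violating (8) is an open condition on $B$. Hence finitely many vectors $u$ suffice for the whole set. Complete each of them to an orthonormal basis. ∎
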